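# The Secret-Key Cost of Covert Semantics: Joint Source-Channel Coding at the Optimal Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an unlimited secret key, separate source and channel coding attains the optimal distortion of covert joint source-channel coding. We determine the least key rate at which any code attains this distortion, when it is positive and nontrivial. We consider finite memoryless sources and binary-input channels with positive transition probabilities to the receiver, in the square-root regime and with source length growing faster than the logarithm of the blocklength. The minimum key rate is given by a finite linear program. It equals the key rate of separation unless the source and channel satisfy an arithmetic matching condition, under which hybrid coding can need strictly less. For larger distortions we give a multi-letter characterization. For a uniform binary source, it shows that a positive key rate of separation can exceed the minimum by an unbounded factor.

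**Index Terms:** Covert communication, joint source-channel coding, secret-key rate, hybrid coding.

## I. Introduction

Covert communication hides the existence of a transmission from a warden. Over $n$ channel uses, and with relative entropy at most $\delta_n$ at the warden, it typically conveys on the order of $\sqrt{n\delta_n}$ nats [2]–[4]. Bounhar, Sarkiss and Wigger [1] extended this law to lossy source transmission. For $k\sim\sqrt{n\delta_n}/\gamma$ source symbols, they showed that distortion $D$ is attainable exactly when $R(D)\le\gamma C_{\rm covert}$. Their theorem allows an arbitrarily large key, and they left the minimum key as an open problem.

For messages, Bloch [4] found the key rate needed at covert capacity, and [5], [6] found the tradeoff at lower rates. These converses rely on a reliably decoded message. A source-channel code need not contain one, and we show that the resulting key bounds can fail for sources.

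Our scheme combines hybrid coding [8], its analysis by the likelihood encoder [9], and pulse-position signaling [10]. The matching condition is akin to the one for uncoded transmission [7]. The main work is the converse, which uses the analysis of Boolean functions [14]–[18]. It shows that, given the receiver's observation, the input bits of an optimal code are constants or functions of single source symbols, up to $o(k)$ errors.

Under the assumptions of Section II-B, our contributions are the following.

- We give a single-letter formula for the minimum key rate at the optimal distortion. The converse also covers randomized encoders.
- We determine when separation attains this rate, and give examples where it does not.
- We characterize the whole distortion-key region in multi-letter form, and exhibit an unbounded gain over separation.

## II. Information-Theoretic Approach

### A. Notation

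Logarithms are natural. We write $\mathbb D$ for relative entropy, $|x|$ for Hamming weight, $d_H$ for Hamming distance, and $[t]^+=\max(t,0)$. Distances between distributions are in total variation. A subset of an alphabet is *nontrivial* if it is nonempty and proper.

### B. Problem statement

The source $U^k$ is i.i.d. with a full-support law $P_U$ on a finite set $\mathcal U$. The reconstruction alphabet is finite. The distortion $d\ge0$ is finite, with $\min_{\hat u}d(u,\hat u)=0$ for every $u$. Let $R(D)$ be the rate-distortion function and $D_{\rm trivial}=\min_{\hat u}\mathbb E\,d(U,\hat u)$.

The channel is memoryless with finite outputs. Input $x\in\{0,1\}$ produces the law $P_x$ at the receiver and $Q_x$ at the warden, and $0$ is the off-symbol. We assume:

- $P_0\ne P_1$ and $Q_0\neq Q_1$, and $P_0,P_1,Q_0$ have full support;
- $\delta_n\to0$, $\;k/\sqrt{n\delta_n}\to1/\gamma$ with $0<\gamma<\infty$, and $k/\log n\to\infty$.

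The key $S$ is uniform on $\mathcal S$ and independent of the source. The transmitter sends $X^n=\varphi(U^k,S)$, and the receiver forms $\hat U^k$ from $(Y^n,S)$.

**Definition 1.** A pair $(D,\kappa)$ is *admissible* if some sequence of codes has $\mathbb D(P_{Z^n}\|Q_0^{\otimes n})\le\delta_n$ for all $n$, and
$$\limsup\frac1k\sum_j\mathbb E\,d(U_j,\hat U_j)\le D,\qquad \limsup\frac{\log|\mathcal S|}{k}\le\kappa .$$
Let $K(D)$ be the infimum of such $\kappa$.

### C. Information-Theoretic Results

Set
$$\mathbb D_Y=\mathbb D(P_1\|P_0),\quad \mathbb D_Z=\mathbb D(Q_1\|Q_0),\quad \chi^2=\chi^2(Q_1\|Q_0),\quad \omega=\gamma\sqrt{2/\chi^2},$$
so that $\gamma C_{\rm covert}=\omega\mathbb D_Y$. Let $\ell=P_1/P_0$ and $\Lambda=\max\ell/\min\ell$. By [5, Cor. 3], separation with a deterministic channel encoder uses the key rate
$$K_{\rm sep}(D)=[\mathbb D_Z/\mathbb D_Y-1]^+R(D).$$

**Hybrid schemes.** A hybrid scheme consists of integers $L,m$, a finite variable $V$ jointly distributed with $U^L$, an input $X^m=x(U^L,V)$, and a reconstruction $\hat U^L=\hat u(V,Y^m)$. Define
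$$F_Y=\mathbb D(P_{Y^m|V}\|P_0^{\otimes m}|P_V)=\mathbb E|X^m|\,\mathbb D_Y-I(X^m;Y^m|V),$$
and define $F_Z$ in the same way. Let $\mathcal H$ be the set of pairs $(D,\kappa)$, $\kappa\ge0$, for which some scheme has per-letter distortion at most $D$ and
$$\mathbb E|X^m|\le L\omega,\qquad I(U^L;V)\le F_Y,\qquad L\kappa\ge F_Z-I(U^L;V).\tag{1}$$

**Matched patterns.** Fix $0<D<D_{\rm trivial}$. The dual form of $R(D)$ [11, Sec. 2.5] provides a slope $\lambda>0$ and a function $\xi>0$ such that $R(D)=\mathbb E\log\xi(U)-\lambda D$ and each measure
$$\beta_{\hat u}(u)=P_U(u)\xi(u)e^{-\lambda d(u,\hat u)}$$
has mass $\|\beta_{\hat u}\|\le1$. Let $\bar\beta_{\hat u}$ be its normalization, and let $\mathcal B$ be the set of those $\beta_{\hat u}$ with mass one. For any observation $O$ of $U$ and any decision $\hat U=\hat u(O)$, expanding the logarithms gives
$$I(U;O)-R(D)+\lambda\big(\mathbb E\,d(U,\hat U)-D\big)=\mathbb E\,\mathbb D(P_{U|O}\|\bar\beta_{\hat U})-\mathbb E\log\|\beta_{\hat U}\|.\tag{2}$$

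A *pattern* $c=(\pi;A_1,\dots,A_m)$, $m\ge0$, consists of a law $\pi$ on $\mathcal U$ and nontrivial subsets $A_i$. It describes drawing $U\sim\pi$ and sending the bits $X_i=\mathbb 1\{U\in A_i\}$. Let $d_c$ be the least expected distortion when $U$ is estimated from $Y^m$, and put
$$w_c=\sum_i\pi(A_i),\qquad g_c=I(U;Z^m)-I(U;Y^m).$$
The pattern is *matched* if $P_{U|Y^m=y^m}\in\mathcal B$ for every $y^m$. For a random pattern with $\mathbb E\pi=P_U$, minimizing (2) over decisions gives
$$I(U;c,Y^m)-R(D)+\lambda(\mathbb E\,d_c-D)\ge0,\tag{3}$$
with equality exactly when $c$ is almost surely matched.

There are finitely many matched patterns. To see this, fix $u_0$ and consider the functional $\sum_u\log(p(u)/p(u_0))$ of the posterior $p$. It is affine in the numbers $\log\ell(y_i)$, with nonzero coefficients $|A_i|-|\mathcal U|\mathbb 1\{u_0\in A_i\}$. It therefore takes at least $m+1$ values, so $m<|\mathcal B|$. The sets $A_i$ and one posterior then determine $\pi$.

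Define the linear program
$$G=\max\Big\{\sum_cq_cg_c:\ \sum_cq_c\pi_c=P_U,\ \ \sum_cq_cd_c=D,\ \ \sum_cq_cw_c\le\omega\Big\},\tag{4}$$
where $q$ ranges over probability vectors on the matched patterns. By (3), an optimal test channel gives a feasible point using only $m=0$. Hence $G\ge0$.

**Theorem 1.** Under the assumptions of Section II-B:

1. The admissible region is the closure of $\mathcal H$.
2. If $0<D<D_{\rm trivial}$ and $R(D)=\gamma C_{\rm covert}$, then
$$K(D)=\big[\omega(\mathbb D_Z-\mathbb D_Y)-G\big]^+.\tag{5}$$
Unlimited private randomness at the encoder does not change this value. In particular, $K(D)=K_{\rm sep}(D)$ if and only if $G=0$ or $\mathbb D_Z\le\mathbb D_Y$.
3. In Result 2, $G=0$ unless some difference $d(\cdot,\hat u)-d(\cdot,\hat u')$ takes exactly two values, and these are $(\log\Lambda)/\lambda$ apart. This can happen for only finitely many slopes $\lambda$.

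*Proof.* The converses to Results 1 and 2 are in Appendix A. We prove the remaining claims here.

*Achievability of Result 1.* A diagonal argument shows that the admissible region is closed. By grouping source symbols, we may take $L=1$. Write $w=\mathbb E|X^m|$ and $I=I(U;V)$.

We may also assume $w<\omega$ and $I<F_Y$. Indeed, replace the scheme by silence with a small probability $\epsilon'$, and append a bit that equals one with probability $\epsilon'\omega/2$, recording both choices in $V$.

Let $p_i=\Pr(X_i=1)$, and discard the bits with $p_i=0$. Divide the block into $k$ frames. Each frame has $m$ intervals, of lengths $n_i=\lfloor np_i/(kw)\rfloor$. Let $\tilde V$ consist of $V$ and one independent uniform position in each interval. Given $(U,\tilde V)$, a frame carries the bits $x(U,V)$ at these positions. All other inputs are zero.

Let $\bar P,\bar Q$ be the two output laws when the pairs $(U_j,\tilde V_j)$ are i.i.d. The warden's likelihood ratio in one frame is $1+t$, where
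$$t=\sum_{\emptyset\ne B\subseteq\{1,\dots,m\}}\Pr(X_i=1\ \forall i\in B)\prod_{i\in B}t_i$$
and $t_i$ is the average of $Q_1/Q_0-1$ over interval $i$. Under $Q_0$ the $t_i$ are independent and centered, with variances $\chi^2/n_i$. Thus $\mathbb Et^2=(1+o(1))\chi^2w^2k/n$ and $\mathbb E|t|^3=O((k/n)^{3/2})$. Since $(1+t)\log(1+t)\le t+t^2/2+|t|^3/2$,
$$\mathbb D(\bar Q\|Q_0^{\otimes n})\le(1+o(1))(w/\omega)^2\delta_n.\tag{6}$$
The same expansion at the receiver gives $\mathbb E_{\bar P}[\bar P/P_0^{\otimes n}]=(1+O(k/n))^k\to1$.

Fix $0<\epsilon<(F_Y-I)/3$. Draw i.i.d. codewords $\tilde V^k(s,t)$, for $\lceil e^{k([F_Z-I]^++\epsilon)}\rceil$ values of $s$ and $\lceil e^{k(I+\epsilon)}\rceil$ values of $t$. In an auxiliary experiment, $(S,T)$ is uniform, $U^k$ is generated from $V^k(S,T)$ through $P_{U|V}$, and the frames are formed as above. The following facts hold on average over codebooks.

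(i) The law of $(S,U^k)$ is exponentially close, in $k$, to $P_S\times P_U^{\otimes k}$, and the law of $Z^n$ is exponentially close to $\bar Q$. This is soft covering [12]. Explicitly, for $N$ codewords and any threshold $\tau$, truncation and Cauchy–Schwarz bound the second distance by
$$\Pr\Big(\log\frac{P(Z^n|\tilde V^k)}{Q_0^{\otimes n}(Z^n)}>\tau\Big)+\sqrt{e^\tau/N}.$$
The logarithm is a sum of $k$ bounded i.i.d. terms with mean $F_Z$, whose law does not depend on $n$. Take $\tau=k(F_Z+\epsilon)$. For the first distance, use the reference $P_U^{\otimes k}$ and $\tau=k(I+\epsilon/2)$.

(ii) The receiver finds $T$ with probability tending to one by testing whether $P(Y^n|\tilde V^k(S,t))/P_0^{\otimes n}(Y^n)>e^{k(F_Y-\epsilon)}$. The correct codeword passes by the law of large numbers. For a wrong codeword the ratio has mean $1+o(1)$, so Markov's inequality and a union bound apply.

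(iii) Except with exponentially small probability, $P(T|S,U^k)\ge e^{-3\epsilon k}$. This follows from Bayes' rule and two bounds that fail with exponentially small probability: $P_{U|V}^{\otimes k}(U^k|V^k)\ge e^{k(I-\epsilon)}P_U^{\otimes k}(U^k)$ and, by (i), $P(U^k|S)\le2P_U^{\otimes k}(U^k)$.

The actual encoder samples $T$ from $P(T|S,U^k)$ using a second key with $\lceil e^{4\epsilon k}\rceil$ values. By (iii), rounding the probabilities causes an exponentially small error. The encoder is deterministic, and its total key rate is $[F_Z-I]^++5\epsilon$. The receiver applies $\hat u$ frame by frame.

By Markov's inequality, some codebook has distortion at most $D+o(1)$ and an output law within $e^{-\Omega(k)}$ of $\bar Q$. By continuity of entropy, its divergence exceeds (6) by at most $O(n)e^{-\Omega(k)}=o(1/n)=o(\delta_n)$. Covertness thus holds for large $n$. For the remaining $n$, the encoder stays silent.

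*Achievability of Result 2.* Draw $c$ from an optimizer of (4). Append an independent, bounded number $N$ of ones, with $\mathbb EN=\omega-\sum_cq_cw_c$, and take $V=(c,N)$. Pad with zeros to a common length $m$. Equality in (3) gives $I(U;V,Y^m)=R(D)=\omega\mathbb D_Y$. Hence
$$F_Y=\omega\mathbb D_Y-I(U;Y^m|V)=I(U;V),\qquad F_Z-F_Y=\omega(\mathbb D_Z-\mathbb D_Y)-G,$$
and Result 1 applies.

*Result 3.* In a matched pattern with $m\ge1$, switch $y_1$ from a minimizer of $\ell$ to a maximizer. The two posteriors satisfy $\beta_{\hat u'}(u)/\beta_{\hat u}(u)\propto\Lambda^{\mathbb 1\{u\in A_1\}}$, which is the stated condition. Patterns with $m=0$ have $g_c=0$. ∎

The admissible region is closed and $K$ is nonincreasing, so $K(D')\to K(D)$ as $D'\downarrow D$. Thus (5) also governs nearly optimal codes.

## III. Key Savings over Separation: Examples

We use Hamming distortion. If $|\mathcal U|\ge3$, every nonzero difference in Result 3 takes three values, so separation is key-optimal in Result 2. From now on the source is uniform and binary.

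### A. Numerical results at the optimal distortion

Let the receiver's channel be BSC$(p)$ with $0<p<1/2$. Vary $\gamma$, and with it the optimal distortion $D$. Here $\lambda=\log\frac{1-D}D$ and $\Lambda=(\frac{1-p}p)^2$, so Result 3 leaves only $D=p$.

At $D=p$, the matched patterns with $m\ge1$ send one uniform bit uncoded. They have $w_c=1/2$ and a common gain $g$. Since $2\omega=2R(p)/\mathbb D_Y\le1$, we get $G=2\omega[g]^+$.

| Receiver | Warden | $K/\omega$ for $D\ne p$ | $K/\omega$ for $D=p$ |
|---|---|---|---|
| BSC(0.2) | BSC(0.1) | 0.926 | 0.575 |
| BSC(0.25) | $Q_0=(\frac12,\frac12)$, $Q_1=(1,0)$ | 0.144 | 0 |

The key rate needed for the optimal distortion is therefore discontinuous in $\gamma$ in both examples.

### B. An unbounded gain at large distortion

**Corollary 1.** For the uniform binary source with Hamming distortion, any channel as in Section II-B, and fixed $\gamma$,
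$$K(D)=O\Big(\frac{R(D)}{\log(1/R(D))}\Big)\qquad\text{as }D\uparrow\tfrac12 .$$
If $\mathbb D_Z>\mathbb D_Y$, then $K_{\rm sep}(D)/K(D)\to\infty$.

*Proof.* Take $V$ constant, $L\ge1/\omega$ and $m=2^L$. Send a single one, at the position indexed by $U^L$. Bounding relative entropy by the chi-squared divergence gives $F_Z\le\chi^2/m$, so the key rate $\chi^2/(L2^L)$ suffices. The optimal bit error probability is
$$D_L=\frac12-\frac1{2m}\,\mathbb E_{P_0^{\otimes m}}\Big|\sum_{i=1}^m\pm(\ell(Y_i)-1)\Big|,$$
where half of the signs are positive. The central limit theorem gives $R(D_L)\sim\chi^2(P_1\|P_0)/(\pi2^L)$. Choose the largest $L$ with $D_L\le D$. Then $R(D)=\Theta(2^{-L})$. ∎

## IV. Summary and Discussion

Under the stated assumptions, Theorem 1 answers the minimum-key question of [1] at the optimal distortion. At that distortion, the only possible saving over separation comes from matched uncoded bits sent at digitally selected positions.

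For larger distortions our characterization is multi-letter, and a single-letter formula remains open. We have not treated larger input alphabets or zero transition probabilities to the receiver.

## Appendix A: Information-Theoretic Converse Proof

We write $U,X,Y,Z$ for the whole sequences.

### A. Basic bounds and the converse to Result 1

Let $\bar p=\mathbb E|X|/n$. As in [3], [4], superadditivity and convexity give $\delta_n\ge n\,\mathbb D(\bar pQ_1+(1-\bar p)Q_0\|Q_0)$. Hence $\bar p\to0$, and a Taylor expansion yields
$$\mathbb E|X|\le(1+o(1))\omega k.\tag{7}$$
Moreover,
$$\log|\mathcal S|+\delta_n\ge I(S;Z)+\mathbb D(P_Z\|Q_0^{\otimes n})=\mathbb E|X|\,\mathbb D_Z-I(X;Z|S).\tag{8}$$

A code is itself a hybrid scheme with $L=k$ and $V=S$. It has $I(U;V)=0$, and (8) bounds its $F_Z$. By (7), replacing it by silence with probability $o(1)$ enforces the weight constraint in (1). This proves Result 1.

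### B. The posterior of an optimal code

Assume now the hypotheses of Result 2, and write $R=R(D)$. Allow $X=\varphi(U,S,\Xi)$, where $\Xi$ is independent private randomness, which can be taken finite. By the rate-distortion converse and (7),
$$kR-o(k)\le I(U;Y|S)\le I(U;Y|S,\Xi)=I(X;Y|S,\Xi)\le\mathbb E|X|\,\mathbb D_Y\le kR+o(k).\tag{9}$$
Thus $\mathbb E|X|=\omega k+o(k)$. Since also $I(X;Y|S)\le\mathbb E|X|\,\mathbb D_Y$, we have $I(X;Y|U,S)=o(k)$.

Let $\bar Y=(S,\Xi,Y)$, with realizations $y$. Changing coordinates of $y$ always means changing channel outputs. Given $y$, the input is a function $x(u)$ of the source. Let $\mu_y$ be the posterior law of $U$, and set
$$\nu_y=\prod_j\bar\beta_{\hat u_j(y)},\qquad\Delta_y=\mathbb D(\mu_y\|\nu_y).$$
The $k$-letter version of (2), together with (9), gives $\mathbb E\Delta_{\bar Y}=o(k)$.

Let $\alpha>0$ be a lower bound on all entries of $P_U,P_0,P_1$ and the $\bar\beta_{\hat u}$. Constants $C$ depend only on the source, $d$, $D$ and the receiver's channel. We use three facts.

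**(F1)** Changing $t$ coordinates of $y$ multiplies $\mu_y$ pointwise by factors in $[\Lambda^{-t},\Lambda^t]$. Given the other coordinates, every value of these $t$ coordinates has probability at least $\alpha^t$. Both statements follow from Bayes' rule and memorylessness.

**(F2)** Let $(U',X')$ be a conditionally independent copy of $(U,X)$ given $\bar Y$. Then $\mathbb E|X\oplus X'|^2\le Ck^2$.

To prove this, put $e^{-b}=\sum\sqrt{P_0P_1}<1$, condition on $(S,\Xi)$, and let $W(y|u)$ be the likelihood. Since $P(y)\ge\sqrt{P(u)W(y|u)P(u')W(y|u')}$,
$$\Pr(U=u,U'=u')\le\sqrt{P(u)P(u')}\,e^{-b|x(u)\oplus x(u')|}.$$
So $\mathbb Ee^{b|X\oplus X'|}\le|\mathcal U|^k$, which implies the claim.

**(F3)** Call $j$ *$(M,\eta)$-good at $y$* if, for every set $B$ of at most $M$ other indices, the $\mu_y$-law of $(U_j,U_B)$ is within $\eta$ of $\nu_{y,j}\times\mu_{y,B}$. At most $(M+1)\Delta_y/(2\eta^2)$ indices are not good.

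To prove this, expand $\Delta_y$ by the chain rule in a uniformly random order. An index that is not good comes after its violating set with probability at least $1/(M+1)$. It then contributes at least $2\eta^2$, by convexity and Pinsker's inequality.

### C. A lemma on Boolean functions

Consider a product law on $\mathcal U^k$ whose factors have all atoms at least $\alpha$. Let $T_\rho$ average over resampling each coordinate independently with probability $1-\rho$. Put $\mathrm{Stab}_\rho(f)=\mathbb E[fT_\rho f]$ and $\mathrm{Inf}_j(f)=\mathbb E\,\mathrm{Var}_{U_j}f$. For $\{0,1\}$-valued $f$, let
$$\mathrm{NS}_a(f)=2\big(\mathbb Ef-\mathrm{Stab}_{1-a}(f)\big).$$
This is the probability that resampling at rate $a$ changes $f$.

We use two published results, both valid for fixed $0<\rho<1$ and uniformly in $k$.

- *Hypercontractivity* [15, Ch. 10]. There is $q=q(\alpha,\rho)<2$ with $\|T_\rho f\|_2\le\|f\|_q$ for all $f$.
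- *Majority Is Stablest* [14, Thm. 4.4]. For every $\tau_2>0$ there is $\tau_1>0$ such that every $[0,1]$-valued $f$ with mean $p$ and all influences at most $\tau_1$ has $\mathrm{Stab}_\rho(f)\le\Gamma_\rho(p)+\tau_2$. Here $\Gamma_\rho(p)$ is the probability that two $\rho$-correlated standard Gaussians both lie below their $p$-quantile $t$.

The Gaussian formula $p-\Gamma_\rho(p)=\frac1{2\pi}\int_0^{\arccos\rho}e^{-t^2/(1+\cos s)}ds$ has a nonincreasing integrand. Comparison with $\rho=0$ gives
$$p-\Gamma_\rho(p)\ge\tfrac2\pi\arccos(\rho)\,p(1-p).\tag{10}$$

The next lemma is a qualitative form of Bourgain's junta theorem [16]. Its proof uses the regularity argument of O'Donnell, Servedio, Tan and Wan, presented in [17].

**Lemma 1.** For $0<a\le1/2$ and $\tau>0$ there are $M,v>0$, independent of $k$, with the following property. Every Boolean $f$ has a Boolean approximation $\tilde f$ that depends on at most $M$ coordinates, is constant if $\mathrm{Var}f<v$, and satisfies
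$$\Pr(f\ne\tilde f)\le2\,\mathrm{NS}_a(f)/\sqrt a+\tau\,\mathrm{Var}f.$$

*Proof.* By symmetry assume $p=\mathbb Ef\le1/2$. Hypercontractivity gives $\mathrm{Stab}_{1-a}(f)=\|T_{\sqrt{1-a}}f\|_2^2\le p^{2/q}$. For a small enough $v$, this is at most $p/2$ whenever $\mathrm{Var}f<v$. Then $\mathrm{NS}_a(f)\ge p$, and $\tilde f=0$ works.

Otherwise put $\sigma=(1-a)^{1/3}$. Choose $\tau_2$ with $\tau_2(1+4/\sqrt a)\le\tau v$, and take $\tau_1$ from Majority Is Stablest with $\rho=\sigma$. For a set $J$, let $h$ be the random restriction of $f$ obtained by fixing $U_J$. By the orthogonal decomposition of $h$, fixing one more coordinate $j$ raises the average of $\mathrm{Stab}_{\sigma^2}$ by $(\sigma^{-2}-1)\mathrm{Inf}_j(T_\sigma h)\ge0$.

Start from $J=\emptyset$. Call $h$ irregular if some $\mathrm{Inf}_j(T_\sigma h)$ exceeds $\tau_1$. While irregular restrictions have probability above $\tau_2$, add one such $j$ for each of them. Each round adds at most $|\mathcal U|^{|J|}$ indices, and raises $\mathbb E\,\mathrm{Stab}_{\sigma^2}(h)\in[0,1]$ by at least $(\sigma^{-2}-1)\tau_1\tau_2$. The process therefore stops with $|J|$ bounded by some $M$.

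For a regular $h$ with mean $p$, use $\mathrm{Stab}_{1-a}(h)=\mathrm{Stab}_\sigma(T_\sigma h)$, inequality (10), and $\arccos\sigma\ge\sqrt{2a/3}$. These give
$$\mathrm{NS}_a(h)\ge\tfrac12\sqrt a\,\min(p,1-p)-2\tau_2.$$
Let $\tilde f$ be the likelier value of $f$ given $U_J$. Restrictions do not lower average stability, so $\mathbb E\,\mathrm{NS}_a(h)\le\mathrm{NS}_a(f)$, and the claim follows. ∎

### D. Each input bit depends on at most one source symbol

**Lemma 2.** For every $\epsilon>0$ there is $M$ such that the following holds for every $\eta>0$ and all large $n$. For each $(i,y)$ there are a set $J_i(y)$ of at most $M$ indices, all $(2M,\eta)$-good at $y$, and a Boolean function of $U_{J_i(y)}$ that predicts $X_i$ with $\mu_y$-error $\varepsilon_i(y)$. These satisfy $\mathbb E\sum_i\varepsilon_i(\bar Y)\le\epsilon k$, and for each $y$ at most $Mk$ of the sets are nonempty.

*Proof.* Fix a small $a>0$. Let $q(u'|u)$ resample each coordinate from $P_U$ with probability $a$. Let $\mathcal C_y$ be the set of $u$ satisfying
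$$\Big|\log\frac{\mu_y(u)}{\nu_y(u)}\Big|\le ak,\qquad\sum_{u'}q(u'|u)\sqrt{\frac{W(y|u')}{W(y|u)}}\,e^{b|x(u)\oplus x(u')|}\le e^{ak}.$$
At $(U,\bar Y)$, the first expression has mean at most $\mathbb E\Delta_{\bar Y}+2$, and the sum has mean one. So $\Pr(U\in\mathcal C_{\bar Y})\to1$.

For $u,u'\in\mathcal C_y$ at distance $t$, we have $W(y|u')/W(y|u)\ge e^{-2ak}\alpha^{2t}$ and $q(u'|u)\ge e^{-2ak}(a\alpha)^t$. Keeping one term of the sum gives
$$|x(u)\oplus x(u')|\le C\log(1/a)\,d_H(u,u')+Cak.\tag{11}$$

For $y$ with $\mu_y(\mathcal C_y)<1/2$, use the best constant predictors. These $y$ have vanishing probability, so by (F2) they contribute $o(k)$. All expectations below are restricted to the other $y$.

Let $r(u)$ be the distance from $u$ to $\mathcal C_y$, and let $f(u)$ be the codeword of a nearest point of $\mathcal C_y$. By (11), for all $u,u'$,
$$|f(u)\oplus f(u')|\le C\log(1/a)\big(d_H(u,u')+r(u)+r(u')\big)+Cak.\tag{12}$$
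We have $\mathbb Er(U)=o(k)$. Comparing both $X$ and $f(U)$ with $X'$ on the event $U'\in\mathcal C_{\bar Y}$, and using (F2), gives
$$\mathbb E|X\oplus f(U)|\le2\,\mathbb E\big[(|X\oplus X'|+Ck\log(1/a))\mathbb 1\{U\notin\mathcal C_{\bar Y}\}\big]=o(k).$$

Since $\nu_y$ is a product law, Marton's inequality [13] couples $U\sim\mu_y$ with $U^*\sim\nu_y$ at mean Hamming distance at most $\sqrt{k\Delta_y/2}$. Thus $\mathbb E\,d_H(U,U^*)$ and $\mathbb Er(U^*)$ are $o(k)$. Under $\nu_y$, (12) now gives
$$\mathbb E\sum_i\mathrm{NS}_a(f_i)\le Cka\log(1/a)+o(k),\qquad\sum_i\mathrm{Var}f_i\le Ck\log(1/a).$$
Apply Lemma 1 with $\tau=a$ to each component $f_i$. After enlarging $M$, at most $Mk$ components of $\tilde f$ are nonconstant.

Let $H$ be the set of coordinates used by more than $M^2/a$ components, so that $|H|\le ak$. Obtain $U^{**}$ from $U^*$ by resampling the coordinates in $H$ from $\nu_y$. Then
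$$\begin{aligned}\mathbb E|X\oplus\tilde f(U_H^{**},U_{H^c})|&\le\mathbb E|X\oplus f(U)|+\mathbb E|f(U)\oplus f(U^{**})|\\&\quad+\mathbb E|f(U^{**})\oplus\tilde f(U^{**})|+\tfrac{M^2}a\,\mathbb E\,d_H(U,U^*)\\&\le Ck\sqrt a\log(1/a)+o(k).\end{aligned}$$
Given $y$, the vector $U_H^{**}$ is independent of $U$, so we may fix it at its best value. Each remaining coordinate is used at most $M^2/a$ times. By (F3), on average only $o(k)$ components use an index that is not good. Replace those components by zero, and choose $a$ small enough. ∎

Define
$$e_i(y)=\min_{j,\;A\subseteq\mathcal U}\mu_y\big(X_i\ne\mathbb 1\{U_j\in A\}\big).$$
Trivial sets $A$ are allowed here and give constant predictors.

**Lemma 3.** $\mathbb E\sum_ie_i(\bar Y)=o(k)$.

*Proof.* Apply Lemma 2. Below, $\zeta$ denotes quantities that tend to zero with $\eta$ for fixed $M$, uniformly in $n,i,y$. Given $(i,y)$, change coordinate $i$ to obtain $y'$ with $\rho=\ell(y_i')/\ell(y_i)\ne1$. We claim that
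$$e_i(y)\le C\big(\varepsilon_i(y)+\varepsilon_i(y')\big)+\zeta\,\mathbb 1\{J_i(y)\ne\emptyset\}.\tag{13}$$
By (F1), summing (13) gives $\mathbb E\sum_ie_i\le C\epsilon k+\zeta Mk$. Letting $\eta\to0$ and then $\epsilon\to0$ proves the lemma.

To prove (13), write $J=J_i(y)$, $J'=J_i(y')$ and $B=J\cap J'$. We may assume $J\ne\emptyset$. Under $\mu_y$, the two predictors disagree with probability at most $\varepsilon_i(y)+\Lambda\varepsilon_i(y')$. By goodness, the law of $U_{J\cup J'}$ is within $M\eta$ of $\nu_{y,J}\times\mu_{y,J'\setminus J}$. Fixing $U_{J'\setminus J}$ at its best value in the second predictor gives a function of $U_B$ with $\mu_y$-error at most
$$e=2\varepsilon_i(y)+\Lambda\varepsilon_i(y')+2M\eta.$$
If $B=\emptyset$, we are done.

Otherwise put $p(u_B)=\mu_y(X_i=1|u_B)$, so that $\mathbb E_{\mu_y}p(1-p)\le e$. By Bayes' rule,
$$\mu_{y'}(u_B)/\mu_y(u_B)\propto1+(\rho-1)p(u_B).$$
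Both laws on the left are within $M\eta$ of product laws whose atoms are at least $\alpha^M$. Therefore $\psi=\log(1+(\rho-1)p)/\log\rho$ is uniformly within $\zeta$ of an additive function $h=h_0+\sum_{j\in B}h_j(u_j)$. Since $0\le\psi\le1$, a slight rescaling lets us assume $0\le h\le1$.

We have $\psi\le Cp$ and $1-\psi\le C(1-p)$, so $\mathbb E_{\mu_y}|X_i-h|\le Ce+\zeta$. Since $h(1-h)\le|X_i-h|$, also $\mathbb E_{\nu_y}h(1-h)\le Ce+\zeta$.

The last step is an elementary case of the Friedgut–Kalai–Naor phenomenon [18]. Normalize $\min h_j=0$, put $\tau_j=\max h_j$, and let $j^*$ maximize $\tau_j$. Then $h\ge h_{j^*}$ and $1-h\ge\sum_{j\ne j^*}(\tau_j-h_j)$. By independence,
$$\mathbb E_{\nu_y}h(1-h)\ge\alpha^2\tau_{j^*}\sum_{j\ne j^*}\tau_j\ge\alpha^2\sum_{j\neq j^*}\tau_j^2\ge\alpha^2\,\mathbb E_{\nu_y}\big(h-\mathbb E_{\nu_y}[h|U_{j^*}]\big)^2.$$
Passing back to $\mu_y$ costs at most $M\eta$. So a function of $U_{j^*}$ approximates $X_i$ with mean squared error at most $Ce+\zeta$. Rounding it at $1/2$ proves (13). ∎

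### E. Bounding the warden's information

**Smoothing.** Only the marginal channels matter, so take $Y$ and $Z$ conditionally independent given $X$. Fix $\theta\in(0,1)$. Overwrite each $Z_i$ with probability $\theta$ by a fresh $Q_0$-sample to obtain $Z'$, and repeat this operation to obtain $\tilde Z$. Both new channels have full support and off-symbol law $Q_0$. By data processing, (8) holds for $\tilde Z$, with its own constant $\mathbb D_{\tilde Z}$.

**Removing private randomness.** For one Bernoulli$(p)$ input, the information to $\tilde Z$ is at most $C_\theta\min(p,1-p)$. By concavity, the information to $Y$ is at least $\min(p,1-p)/C$. So for a small $t>0$, the channel $Z^\circ$ that reveals $\tilde Z_i$ with probability $t$, and otherwise erases it, carries no more information than $Y$ for any $p$. This comparison extends to blocks [19], by the telescoping identity
$$I(X;Y)-I(X;Z^\circ)=\sum_i\big[I(X_i;Y_i|Y_{<i},Z^\circ_{>i})-I(X_i;Z_i^\circ|Y_{<i},Z^\circ_{>i})\big]\ge0 .$$
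The chain rule also gives $I(X;Z^\circ)\ge tI(X;\tilde Z)$. Both inequalities hold for every input law. Hence $I(\Xi;\tilde Z|S)\le I(X;\tilde Z|U,S)\le I(X;Y|U,S)/t=o(k)$. With (8) and (9), this gives
$$\log|\mathcal S|\ge k\omega(\mathbb D_{\tilde Z}-\mathbb D_Y)-E_n-o(k),\tag{14}$$
where
$$E_n=I(X;\tilde Z|S,\Xi)-I(X;Y|S,\Xi)=I(X;\tilde Z|\bar Y)-I(X;Y|\tilde Z,S,\Xi).$$

**Grouping the inputs.** Fix an integer $m$. Choose $t_n\to0$ with $\mathbb E\sum_ie_i=o(kt_n)$. Let $(j_i(y),A_i(y))$ attain $e_i(y)$. The sets
$$L_j(y)=\{i:\ j_i(y)=j,\ A_i(y)\text{ nontrivial}\}$$
are disjoint. Call $j$ *sound* at $y$ if it is $(1,\alpha/2)$-good and $e_i(y)\le t_n$ for all $i\in L_j(y)$. On average, $o(k)$ indices are unsound.

Let $j$ be sound and $A$ nontrivial. By goodness, $\mathbb 1\{U_j\in A\}$ differs from every other predictor $\mathbb 1\{U_{j'}\in A'\}$ with probability at least $\alpha/2$. Therefore
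$$\mu_y(X_i\ne\mathbb 1\{U_j\in A\})\le\alpha/5\quad\Longrightarrow\quad(j_i(y),A_i(y))=(j,A).\tag{15}$$
For large $n$, each $i\in L_j(y)$ also has $\Pr(X_i\ne X_i'|y)\ge\alpha/4$. By (F2), on average at most $Ck/m$ sound indices have $|L_j|>m$.

Suppose $j$ is sound at $y$ and $|L_j(y)|\le m$. Consider the *cube* of all $y'$ that agree with $y$ outside $L_j(y)$. For large $n$, (F1) and (15) show that, at every $y'$ in the cube,
$$L_j(y)=\Big\{i:\min_{A\text{ nontrivial}}\mu_{y'}(X_i\ne\mathbb 1\{U_j\in A\})\le\Lambda^{-m}\alpha/5\Big\}.$$
For fixed $j$, such cubes are thus equal or disjoint. If $j$ is also sound at $y'$, then $L_j(y')=L_j(y)$, with the same sets $A_i$.

Call $j$ *stable* at $y$ if $|L_j(y)|\le m$ and $j$ is sound throughout the cube. Each point carries at least a fraction $\alpha^m$ of its cube's probability. So the cubes that contain an unsound point have total probability at most $\alpha^{-m}\Pr(j\text{ unsound})$. The expected number of unstable indices is therefore at most $Ck/m+o(k)$.

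Set $N_j=L_j$ if $j$ is stable, and $N_j=\emptyset$ otherwise. The sets $\{y':y'=y\text{ outside }N_j(y)\}$ partition the observations. Let $V_j$ be the cell that contains $\bar Y$. Then $(V_j,Y_{N_j})$ is equivalent to $\bar Y$. A cell places no condition on $Y_{N_j}$, so given $V_j$ the outputs in $N_j$ are still produced from $X_{N_j}$ by the channel.

**Lemma 4.** For fixed $m$ and $\theta$,
$$E_n\le\sum_j\big[I(X_{N_j};\tilde Z_{N_j}|V_j)-I(X_{N_j};Y_{N_j}|V_j)\big]+Ck/m+o(k).$$

*Proof.* Given $\bar Y$, reveal $U_j$ for all unstable $j$. This costs at most $Ck/m+o(k)$ nats. Every $X_i$ outside $\bigcup_jN_j$ can then be predicted with error $e_i$, and so conveys at most $C_\theta e_i$ nats through $\tilde Z_i$. By memorylessness and Lemma 3,
$$I(X;\tilde Z|\bar Y)\le\sum_jI(X_{N_j};\tilde Z_{N_j}|V_j,Y_{N_j})+Ck/m+o(k).\tag{16}$$

Next we bound $I(X;Y|\tilde Z,S,\Xi)$ from below. For each $i$, partition the observations as follows. If $i\in N_j(y)$, the part containing $y$ leaves the coordinates $N_j(y)\cap[i,n]$ free. Otherwise it leaves only $i$ free. This is a partition because the observations of the first kind form a union of disjoint cubes in which $i$ is free.

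The part $W_i$ containing $\bar Y$ determines $(S,\Xi,Y_{<i})$ and does not depend on $Y_i$. Hence
$$I(X;Y|\tilde Z,S,\Xi)\ge\sum_iI(X_i;Y_i|W_i,\tilde Z)\ge\sum_jI(X_{N_j};Y_{N_j}|V_j,\tilde Z).\tag{17}$$
The last step keeps only the parts of the first kind and applies the chain rule within each cube.

Write $N=N_j$. By memorylessness,
$$I(X_N;Y_N|V_j,\tilde Z)\ge I(X_N;Y_N|V_j,\tilde Z_N)-I(X_N;\tilde Z_{N^c}|V_j).\tag{18}$$
Given $V_j$, conditioning also on $Y_N$ leaves the channel from $X_N$ to $\tilde Z_{N^c}$ unchanged, and changes its input law by factors of at most $\Lambda^m$. The formula $I=\min_Q\sum_xP(x)\mathbb D(W_x\|Q)$ and Fano's inequality then give
$$I(X_N;\tilde Z_{N^c}|V_j)\le\Lambda^mI(X_N;\tilde Z_{N^c}|\bar Y)\le\Lambda^mI(U_j;\tilde Z_{N^c}|\bar Y)+o(1),\tag{19}$$
uniformly in $j$.

It remains to show that $\sum_jI(U_j;\tilde Z_{N_j^c}|\bar Y=y)$, taken over stable $j$, has mean $o(k)$. Unstable $j$ can be omitted because $X_{N_j}$ is then empty. Given $y$, form the blocks $B_j=(U_j,Z'_{L_j})$, and one more block containing the remaining $Z_i'$. These blocks are independent under the reference law that draws $U\sim\nu_y$ and sends the bits $\mathbb 1\{U_{j_i}\in A_i\}$. Their true joint law thus has divergence at most
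$$\Delta_y'=\Delta_y+C_\theta\sum_ie_i(y)$$
from the product of its marginals.

Order the stable blocks by independent uniform times in $[0,1]$, and put all other blocks first. The informations between each block and its predecessors sum to at most $\Delta_y'$. Let $\mathcal T$ contain every block except the stable ones with time above $1-\theta^m$. A given stable block has such a time with probability $\theta^m$, and it then follows all of $\mathcal T$. Therefore
$$\theta^m\sum_{j\text{ stable}}I(B_j;B_{\mathcal T\setminus j}\,|\,\mathcal T\setminus j,\bar Y=y)\le\Delta_y'.$$
The second smoothing overwrites all outputs of a stable block with probability at least $\theta^m$. So $\tilde Z_{N_j^c}$ can be simulated from $\mathcal T\setminus j$ and $B_{\mathcal T\setminus j}$. The sum in question thus has mean at most $\theta^{-m}\mathbb E\Delta'_{\bar Y}=o(k)$.

Combining (16)–(19) and applying the chain rule for each $j$ proves the lemma. ∎

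### F. Single-letterization

Choose $j$ uniformly from $\{1,\dots,k\}$, and consider the random pattern
$$c^{(n)}=\big(P_{U_j|V_j};\,(A_i)_{i\in N_j}\big).$$
Given $V_j$, the law of $(U_j,X_{N_j})$ is within $mt_n$ of the law described by this pattern. Patterns of length at most $m$ form a compact set, and all the quantities involved are uniformly continuous in this law. Along a subsequence, $c^{(n)}$ therefore converges in distribution to a random pattern $c$. Writing $U_c,Y_c$ for its source symbol and receiver outputs, we have
$$\mathbb E\pi_c=P_U,\qquad\mathbb Ew_c\le\omega,\qquad\mathbb Ed_c\le D,\qquad I(U_c;c,Y_c)\le R.$$
The weight bound follows from (7) and the disjointness of the $N_j$. The distortion bound holds because $\hat U_j$ is a function of $(V_j,Y_{N_j})$. The information bound follows from $\sum_jI(U_j;\bar Y)\le I(U;\bar Y)$ and (9).

These bounds force equality in (3). So $c$ is almost surely matched and $\mathbb Ed_c=D$, which makes its law feasible for (4). Let $G_\theta$ be the value of (4) when the gains $g_c$ are computed for $\tilde Z$, with $\omega$ unchanged. Lemma 4 and (14) give
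$$\kappa\ge\omega(\mathbb D_{\tilde Z}-\mathbb D_Y)-G_\theta-C/m.$$
Let $m\to\infty$ and then $\theta\to0$. The feasible set does not depend on $\theta$ and involves finitely many patterns, so $G_\theta\to G$. Also $\mathbb D_{\tilde Z}\to\mathbb D_Z$. Since $\kappa\ge0$, this proves the converse to Result 2. ∎
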